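# ON SEEPAGE PROBLEMS WITH A LIMITING GRADIENT FOR WHICH ITERATIVE REGULARIZATION CONVERGES ONLY WEAKLY

Claude

*Autonomous unpublished manuscript*

**Abstract** — Stationary seepage with a limiting gradient $\beta>0$ and a law of linear growth leads to the variational inequality
$$\langle A_0u,v-u\rangle+F_1(v)-F_1(u)\ge\langle f,v-u\rangle$$
in a Sobolev space with the Dirichlet norm. The iterative regularization method of Badriev, Zadvornov and Ismagilov converges weakly for this problem. We prove that it can fail to converge strongly in every bounded Lipschitz domain $\Omega$ of dimension $m\ge2$. If the law has a jump, the source $f$ in the example is infinitely smooth, compactly supported and arbitrarily small. For the standard regularization, the zero initial guess and any $\delta\in(0,1)$, the source can be chosen so that the error never drops below $1-\delta$ times its initial value. The limiting error is at most $\beta(\operatorname{mes}\Omega)^{1/2}$, and for $m\ge2$ no smaller bound holds for all sources, initial guesses and regularization parameters. For $m=1$ the convergence is always strong.

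**2020 Mathematics Subject Classification:** 65K15; 47J25; 49J40; 76S05.

**Keywords:** seepage with a limiting gradient, stagnation zone, iterative regularization, weak and strong convergence, counterexample.

## 1. Introduction

In seepage with a limiting gradient, the liquid stays at rest wherever the pressure gradient is below a threshold $\beta>0$. Badriev, Zadvornov and Ismagilov [2] solve the corresponding variational inequality by a semi-implicit iteration in which the non-differentiable term is regularized; the version without regularization is in [3]. In the Hilbert case they prove that the iterates converge weakly to a solution $u$. Using [1], they also obtain strong convergence of the gradients on the set $\{|\nabla u|>\beta\}$. Their results leave open what happens in the stagnation zone $\{|\nabla u|<\beta\}$, and hence whether the method converges in norm.

We settle this question for laws of linear growth and the Dirichlet inner product. The method always converges in norm in one dimension, but need not do so in any domain of higher dimension. More precisely, let $m\ge2$, and suppose that the iterates converge in norm to a solution whose gradient stays uniformly below $\beta$ on some open set. Then an arbitrarily small change of the source inside that set destroys strong convergence. For the discontinuous laws studied in [2], the change belongs to $C_0^\infty$. This holds for every weakly convergent method that depends continuously on the source and whose squared distances to the solutions decrease up to fixed summable errors. For the method of [2] we also find the supremum of the limiting error.

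Weak convergence without strong convergence is well known for abstract problems. Examples are due to Genel and Lindenstrauss [10] for nonexpansive maps, Baillon [4] for gradient flows, Güler [11] for the proximal method, and Hundal [12] for alternating projections; see also [6]. The recent constructions of Bauschke and Tung [7, 8] cover projected and accelerated gradient methods. In all these examples the operator, functional or convex set is designed for the purpose, so they decide nothing about a given boundary value problem. Here the domain, the boundary conditions and the homogeneous isotropic law are prescribed, and the failure has to be produced by the source. We know of no earlier example for the seepage problem.

From Hundal [12] we borrow a path made of quarter circles joining consecutive orthogonal vectors. Our vectors are sawtooth functions of the kind used in convex integration (see, e.g., [9]). The new ingredient is Lemma 3.1. It lets a source supported in thin dashed tubes impose a *one-sided* constraint on the averaged gradient of every solution, while leaving almost all the volume free for finer oscillations. A sequence of such constraints pushes the iterates along the path.

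## 2. The seepage problem and an upper bound for the limiting error

Let $\Omega\subset R^m$ be a bounded Lipschitz domain with boundary $\Gamma_0\cup\Gamma_1$, where $\operatorname{mes}\Gamma_0>0$. Put
$$V=\{v\in W_2^{(1)}(\Omega):v=0\text{ on }\Gamma_0\},\qquad M=\{v\in V:v\ge0\text{ on }\Gamma_1\}.$$
We use the inner product $(u,v)_V=\int_\Omega\nabla u\cdot\nabla v\,dx$ and denote its norm by $\|\cdot\|$.

The seepage law consists of a continuous part $a(\xi)$ and a jump of height $\vartheta\ge0$ at $\xi=\beta>0$. We assume that $a$ vanishes on $[0,\beta]$, increases strictly on $[\beta,\infty)$, and satisfies
$$a(\xi)\ge a_0(\xi-\beta),\qquad |a(\xi)-a(\xi')|\le d_0|\xi-\xi'|,\qquad a_0,d_0>0. \tag{1}$$
This includes the laws of [2, Section 4] with $p=2$, where $a(\xi)=g_0(\xi^2)\xi$. For $z\in R^m$ put
$$G(z)=a(|z|)\frac z{|z|},\quad G(0)=0,\qquad H(z)=\int_0^{|z|}a(\xi)\,d\xi+\vartheta(|z|-\beta)^+ .$$
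The map $G$ is the $d_0$-Lipschitz gradient of a convex function. By the Baillon–Haddad theorem (see [5]),
$$|G(z)-G(z')|^2\le d_0\,(G(z)-G(z'))\cdot(z-z'). \tag{2}$$

Define
$$\langle A_0u,v\rangle=\int_\Omega G(\nabla u)\cdot\nabla v\,dx,\qquad F_1(v)=\vartheta\int_\Omega(|\nabla v|-\beta)^+dx .$$
Given $f\in V^*$, the seepage problem is to find $u\in M$ such that
$$\langle A_0u,v-u\rangle+F_1(v)-F_1(u)\ge\langle f,v-u\rangle\qquad\forall v\in M. \tag{3}$$
Its solution set $S(f)$ is the nonempty set of minimizers of $\int_\Omega H(\nabla v)\,dx-\langle f,v\rangle$ on $M$.

The method of [2] starts from $u_0\in M$ and determines $u_{n+1}\in M$ by
$$(u_{n+1}-u_n,v-u_{n+1})_V+\tau\bigl(F_{1,n}(v)-F_{1,n}(u_{n+1})\bigr)\ge\tau\langle f-A_0u_n,v-u_{n+1}\rangle\quad\forall v\in M. \tag{4}$$
Here $0<\tau<2/d_0$, the functionals $F_{1,n}$ are convex and uniformly Lipschitz, and $|F_{1,n}-F_1|\le c_n$ with $\sum c_n<\infty$. The *standard regularization* [2, (40)] is
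$$F_{1,n}(v)=\vartheta\int_\Omega\int_0^{|\nabla v|}\min\Bigl\{1,\frac{(\xi-\beta+\varepsilon_n)^+}{\varepsilon_n}\Bigr\}\,d\xi\,dx,\qquad\sum\varepsilon_n<\infty. \tag{5}$$
We allow $\varepsilon_n=0$, which means $F_{1,n}=F_1$.

Theorem 3.1 of [2], valid for any nonempty closed convex $M$, states that $u_n$ converges weakly to a solution. Its proof gives, for each $v\in S(f)$,
$$\|u_{n+1}-v\|^2\le\|u_n-v\|^2-\tau(2-d_0\tau)\langle A_0u_n-A_0v,u_n-v\rangle+4\tau c_n. \tag{6}$$

Fix $u_0,\tau,F_{1,n}$ and write $u_n(f)$ for the iterates. They have three properties.

(i) Each map $u_n:V^*\to V$ is continuous.

(ii) There are $\kappa_n\ge0$, independent of $f$, with $\sum\kappa_n<\infty$ and
$$\|u_{n+1}(f)-v\|^2\le\|u_n(f)-v\|^2+\kappa_n\qquad\forall v\in S(f).$$

(iii) The sequence $u_n(f)$ converges weakly to an element $u^*(f)\in S(f)$.

Property (i) holds because $A_0$ is Lipschitz and the proximal map in (4) is nonexpansive. We call any sequence of maps satisfying (i)–(iii) an *admissible method*. By (ii), the *limiting error*
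$$\lambda(f)=\lim_{n\to\infty}\|u_n(f)-u^*(f)\|$$
exists. If $\lambda(f)>0$, no subsequence of the iterates converges strongly.

The first lemma describes changes of the solution and the source inside a stagnation zone. For $q\in[L_2(\Omega)]^m$, we denote the functional $v\mapsto\int_\Omega q\cdot\nabla v\,dx$ by $-\operatorname{div}q$.

**Lemma 2.1.** *Let $u^0\in S(f^0)$, and let $|\nabla u^0|<\beta$ a.e. on a measurable set $Z\subset\Omega$. Let $q\in[L_2(\Omega)]^m$ vanish outside $Z$, and put $f=f^0-\operatorname{div}q$. Suppose that $W\in V$ has the same trace as $u^0$, that $\nabla W=\nabla u^0$ a.e. outside $Z$, and that $q\in\partial H(\nabla W)$ a.e. on $Z$. Then $W\in S(f)$, and every $y\in S(f)$ satisfies $q\in\partial H(\nabla y)$ a.e. on $Z$.*

*Proof.* Put $E(v)=\int_{\Omega\setminus Z}H(\nabla v)\,dx-\langle f^0,v\rangle$. For $v\in M$ and $0<t<1$, let $v_t=u^0+t(v-u^0)$. At almost every point of $Z$ we have $0\le H(\nabla v_t)\le tH(\nabla v)$, and $H(\nabla v_t)=0$ for small $t$. Dominated convergence gives $\int_ZH(\nabla v_t)\,dx=o(t)$. Since $u^0$ is a solution,
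$$0\le E(v_t)-E(u^0)+o(t)\le t\bigl(E(v)-E(u^0)\bigr)+o(t).$$
Thus $u^0$ minimizes $E$ on $M$.

The whole line $u^0+t(W-u^0)$ lies in $M$, and $E$ is affine on it. Hence $E(W)=E(u^0)$. The functional minimized by the elements of $S(f)$ is
$$E(v)+\int_Z\bigl(H(\nabla v)-q\cdot\nabla v\bigr)dx .$$
The function $W$ minimizes the first term on $M$ and minimizes the integrand of the second pointwise. It is therefore a solution, and any other solution must also minimize that integrand a.e. $\square$

The next estimate supplements [2, Theorem 4.2]. The convergence it gives on $\{|\nabla u^*|=\beta\}$ is an instance of Visintin's extreme point principle [15].

**Theorem 2.1.** *For method (4) and every $f\in V^*$,*
$$\lambda(f)^2\le\int_\Omega\bigl(\beta^2-|\nabla u^*(f)|^2\bigr)^+dx\le\beta^2\operatorname{mes}\Omega. \tag{7}$$
*If $m=1$, then $\lambda(f)=0$.*

*Proof.* Write $u=u^*(f)$. Summing (6) and using (2), we find that $G(\nabla u_n)\to G(\nabla u)$ in $L_2$. By (1), $(|z|-\beta)^+\le|G(z)|/a_0$, so the functions $|\nabla u_n|^2$ are uniformly integrable.

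The map $G$ is a homeomorphism of $\{|z|>\beta\}$ onto $R^m\setminus\{0\}$. On $\{|\nabla u|>\beta\}$ the gradients therefore converge in measure, and hence in $L_2$. On the complementary set, $(|\nabla u_n|-\beta)^+\to0$ in $L_2$. For every measurable $B\subset\{|\nabla u|\le\beta\}$, weak convergence now gives
$$\limsup_n\int_B|\nabla u_n-\nabla u|^2dx=\limsup_n\int_B\bigl(|\nabla u_n|^2-|\nabla u|^2\bigr)dx\le\int_B\bigl(\beta^2-|\nabla u|^2\bigr)dx .$$
This proves (7), and shows that the gradients converge in $L_2$ outside $Z=\{|\nabla u|<\beta\}$.

Let $m=1$. We may assume that $\operatorname{mes}Z>0$. Let $z_n$ be the truncation of $u_n'$ to $[-\beta,\beta]$. The integrals $\int_Zz_n$ tend to $\int_Zu'$, which lies strictly between $\pm\beta\operatorname{mes}Z$. Thus there are $t_n\in[0,1]$, $t_n\to0$, and a choice of signs for which $\tilde z_n=(1-t_n)z_n\pm t_n\beta$ satisfies $\int_Z\tilde z_n=\int_Zu'$.

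Let $v_n$ have the boundary values of $u$, with derivative $\tilde z_n$ on $Z$ and $u'$ elsewhere. Then $\|u_n-v_n\|\to0$, and $v_n\in S(f)$ by Lemma 2.1 with $q=0$. By (ii),
$$\|u_k-v_n\|^2\le\|u_n-v_n\|^2+\sum_{i\ge n}\kappa_i,\qquad k\ge n.$$
Hence $\{u_n\}$ is a Cauchy sequence. $\square$

## 3. Construction of an oscillating sequence in a stagnation zone

From now on $m\ge2$. A function with bounded gradient on an open set is identified there with its locally Lipschitz representative. To *thin* a finite union of cylinders means to reduce their radii to smaller positive values, keeping their axes.

**Lemma 3.1.** *Let $O\subset\Omega$ be open, let $\nu$ be a unit vector, and let $\sigma>0$, $0<\beta'<\beta$. Suppose that $w\in V$ and $|\nabla w|\le\beta'$ a.e. on $O$. There are a compact set $T\subset O$ with $\operatorname{mes}T\le\sigma$ and a finite union $D\subset T$ of open cylinders with the following properties.*

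*a) If $y\in V$, $|\nabla y|\le\beta$ a.e. on $O$, and $\nabla y=\beta\nu$ a.e. on $D$, then*
$$\int_O\nu\cdot\nabla(y-w)\,dx\ge-\sigma .$$
*This remains true if $D$ is thinned.*

*b) If $v\in V$ satisfies $|\nabla v|\le\beta'$ and $\nu\cdot\nabla(v-w)\ge0$ a.e. on $T$, then there is a Lipschitz function $\chi$, vanishing outside $T$, such that*
$$|\nabla(v+\chi)|\le\beta\ \text{ a.e. on }T,\qquad\nabla(v+\chi)=\beta\nu\ \text{ on }D .$$

*Proof.* Choose finitely many disjoint closed cubes in $O$, each with an edge parallel to $\nu$, that cover $O$ up to a set of measure at most $\sigma/(4\beta)$. Cut each cube into boxes that run its full length in the direction $\nu$ and have cross-sections of diameter at most $r_0$. The axes of these boxes are disjoint compact segments in $O$, which we orient by $\nu$.

Suppose that $|\nabla y|\le\beta$ on $O$ and that $y-w$ has a nonnegative increment along each axis. Since $y-w$ is $2\beta$-Lipschitz on each cube, its increment along any parallel segment crossing the cube is at least $-4\beta r_0$. Thus the integral of $\nu\cdot\nabla(y-w)$ over a cube of side $\ell$ is at least $-4\beta r_0\ell^{m-1}$. Fix $r_0$ so small that these bounds add up to at least $-\sigma/2$. The uncovered part of $O$ also contributes at least $-\sigma/2$. To obtain a), it is therefore enough to force nonnegative increments along the axes.

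Divide each axis by nodes into intervals of length at most $r$. Let $\mu\in[-\beta',\beta']$ be the mean slope of $w$ on one such interval. Its initial part of relative length
$$\theta=\frac{\beta+\mu}{2\beta}\in(0,1)$$
will be called a *dash*, and the rest a *gap*. Let $D$ be the union of the open cylinders of radius $r$ whose axes are the dashes.

A function $y$ as in a) has slope $\beta$ on each dash and slope at least $-\beta$ on each gap. Its mean slope on the interval is thus at least $\theta\beta-(1-\theta)\beta=\mu$. This proves a), for any positive radii of the cylinders.

For each axis, let $\Sigma$ be the closed cylinder of radius $r$ around the whole axis, and put
$$T'=\Bigl\{x:\operatorname{dist}(x,\Sigma)\le\frac{3\beta r}{\beta-\beta'}\Bigr\}.$$
Fix $r$ so small that the convex sets $T'$ are disjoint, lie in $O$, and have total measure at most $\sigma$. Let $T$ be their union.

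Take $v$ as in b). It is $\beta'$-Lipschitz on $T'$, and $v-w$ is nondecreasing along the axis. On an interval where $w$ has mean slope $\mu$, the mean slope of $v$ therefore belongs to $[\mu,\beta']$. Consequently there is a $\beta$-Lipschitz function on the axis that agrees with $v$ at the nodes and has slope $\beta$ on the dashes. Extend it to a function $\tilde v$ on $\Sigma$ that is constant on cross-sections. Comparison with the nearest node gives $|\tilde v-v|\le3\beta r$ on $\Sigma$.

Put $\tilde v=v$ on $\partial T'$. For $x\in\Sigma$ and $x'\in\partial T'$,
$$|\tilde v(x)-\tilde v(x')|\le3\beta r+\beta'|x-x'|\le\beta|x-x'| .$$
Thus $\tilde v$ is $\beta$-Lipschitz on $\Sigma\cup\partial T'$. By McShane's theorem [13], it extends to $T'$ with the same Lipschitz constant. Set $\chi=\tilde v-v$ on each $T'$ and $\chi=0$ elsewhere. $\square$

**Lemma 3.2.** *Let $O\subset\Omega$ be open, let $e$ be a unit vector, and let $0<\eta<1/2$. There are a Lipschitz function $\psi$ with compact support in $O$ and an open set $O'\subset O$ such that:*

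*a) $|\psi|\le\eta$ and $\operatorname{mes}(O\setminus O')\le\eta$;*

*b) on $O'$ the gradient $\nabla\psi$ is locally constant and equals $\pm e$;*

*c) almost everywhere, either $\nabla\psi=\pm e$ or $|\nabla\psi|\le\eta$.*

*Proof.* Put $d(x)=\operatorname{dist}(x,R^m\setminus O)$. For sufficiently small $r>0$, take
$$\psi(x)=\min\bigl\{\operatorname{dist}(e\cdot x,r\mathbb Z),\ \eta(d(x)-r)^+\bigr\},$$
$$O'=\{x:d(x)>r+r/\eta,\ \ e\cdot x\notin(r/2)\mathbb Z\}.\qquad\square$$

We now combine the two lemmas. Fix a nonempty open set $U\subset\Omega$ and numbers
$$\rho>0,\qquad\gamma\ge0,\qquad\gamma+\rho<\beta. \tag{8}$$
Let $\eta\in(0,1/2)$ be so small that $\beta'=\gamma+\rho(1+\eta)<\beta$. Below, $C$ denotes constants depending only on $\beta$ and $\operatorname{mes}\Omega$.

Choose integers $N_k\ge2^k/\eta$ and put $\Delta_k=\pi/(2N_k)$. Split the indices $j=0,1,\dots$ into consecutive blocks $I_0,I_1,\dots$ of lengths $N_0,N_1,\dots$, and let $j_k$ be the first index of $I_k$. For $j\in I_k$ put
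$$t_j=(j-j_k)\Delta_k,\qquad t_j'=t_j+\frac{\Delta_k}2,\qquad\sigma_j=\Bigl(\frac{2^{-j}\eta}{N_k+N_{k+1}+1}\Bigr)^2 .$$

We shall construct open sets $U=U_0\supset U_0'\supset U_1\supset U_1'\supset\cdots$. Whenever $U_k$ has been defined, we obtain $\psi_k$ and $U_k'$ from Lemma 3.2 with $O=U_k$ and tolerance $2^{-k}\eta$. We take $e$ to be the first coordinate vector for even $k$ and the second for odd $k$.

In particular, $\psi_0$ depends only on $U$ and $\eta$. After choosing it, fix any $b\in V$ with
$$|\nabla b|\le\gamma\quad\text{a.e. on }U, \tag{9}$$
and put $U_1=U_0'$.

Suppose that $\psi_k$ and $\psi_{k+1}$ are known. For $j\in I_k$ define
$$w_j=b+\rho(\psi_k\cos t_j+\psi_{k+1}\sin t_j),\qquad\phi_j=-\psi_k\sin t_j'+\psi_{k+1}\cos t_j' .$$
By Lemma 3.2 c), $|\nabla w_j|\le\beta'$ a.e. on $U$. On $U_{k+1}'$ the gradients of $\psi_k$ and $\psi_{k+1}$ are orthonormal and locally constant. There $\nabla\phi_j$ is a locally constant unit vector with at most four values.

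Take the indices $j\in I_k$ in increasing order. Split the open set
$$O_j=U_{k+1}'\setminus\bigcup_{i\in I_k,\ i<j}T_i$$
into at most four open parts according to the value $\nu$ of $\nabla\phi_j$. Apply Lemma 3.1 to each part with $w=w_j$ and $\sigma=\sigma_j/4$. Let $T_j$ and $D_j$ be the unions of the resulting sets. When the block is finished, put
$$U_{k+2}=U_{k+1}'\setminus\bigcup_{j\in I_k}T_j .$$
This completes the recursion. The sets $T_j$ are pairwise disjoint and lie in $\operatorname{supp}\psi_0$. For every $j\in I_k$, including the last index of the block,
$$w_{j+1}-w_j=2\rho\sin(\Delta_k/2)\,\phi_j. \tag{10}$$

Each constraint is compatible with the rest of the path. Indeed, if $j\in I_k$, then all $\psi_i$ with $i\ge k+2$ vanish near $T_j$. Hence, on $T_j$,
$$\rho^{-1}\nabla\phi_j\cdot\nabla(w_l-b)=\begin{cases}\sin(t_l-t_j'),&l\in I_k,\\ \cos t_j'\cos t_l,&l\in I_{k+1},\\ 0,&l\ge j_{k+2}.\end{cases}$$
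Among the indices $l\ge j$, this quantity is smallest for $l=j$, where it equals $-\sin(\Delta_k/2)$. Therefore $\nabla\phi_j\cdot\nabla(w_l-w_j)\ge0$ on $T_j$ for all $l\ge j$.

Lemma 3.1 b), applied to $v=w_l$ in each part of $O_j$, gives a correction $\chi_{j,l}$ that vanishes outside $T_j$. For $l\ge j_{k+2}$ we have $w_l=b$ near $T_j$, and we use the same correction for all these $l$. Finally, put
$$\omega_j=\sum_{i\le j}\chi_{i,j},\qquad W_j=w_j+\omega_j,$$
$$K_j=\{y\in V:\ |\nabla y|\le\beta\text{ a.e. on }U,\ \ \nabla y=\beta\nabla\phi_i\text{ a.e. on }D_i\text{ for all }i\le j\},$$
$$\alpha_j=\sup_{y\in K_j}(W_j-y,\,W_{j+1}-W_j)_V .$$
By construction $W_j\in K_j$, so $\alpha_j\ge0$. Also, $W_j-w_0$ is Lipschitz with compact support in $U$.

**Theorem 3.1.** *Under conditions (8), (9), the functions $\psi_k$ converge weakly to zero in $V$, and*
$$\operatorname{mes}U-4\eta\le\|\psi_k\|^2\le\operatorname{mes}U,\qquad\|W_j-w_j\|\le C\eta, \tag{11}$$
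$$\sum_{j=0}^\infty\bigl(2\alpha_j+\|W_{j+1}-W_j\|^2\bigr)\le C\eta. \tag{12}$$
*The same estimates hold, with the same $W_j$ and $C$, if the sets $D_i$ in the definition of $K_j$ are thinned.*

*Proof.* The functions $\psi_k$ are bounded in $V$ and tend uniformly to zero, so they converge weakly to zero. The total measure removed in the construction satisfies
$$\operatorname{mes}\Bigl(U\setminus\bigcap_kU_k\Bigr)\le\sum_k2^{-k}\eta+\sum_j\sigma_j\le4\eta. \tag{13}$$
This gives the first part of (11).

For $j\in I_k$ we have $\|\chi_{j,l}\|\le2\beta\sqrt{\sigma_j}$. Put $\chi_{j,l}=0$ for $l<j$. As $l$ increases from $-1$, this function changes at most $N_k+N_{k+1}+1$ times. Thus, with $\omega_{-1}=0$,
$$\sum_{l\ge0}\|\omega_l-\omega_{l-1}\|\le4\beta\sum_j2^{-j}\eta=8\beta\eta. \tag{14}$$
This gives the second part of (11).

By (10), $|\nabla(w_{j+1}-w_j)|\le2\rho\Delta_k$ for $j\in I_k$. Consequently
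$$\sum_j\|w_{j+1}-w_j\|^2\le C\sum_kN_k\Delta_k^2\le C\eta .$$
Together with (14), this bounds the sum of squares in (12).

It remains to estimate $\alpha_j$. Let $j\in I_k$ and $y\in K_j$. On $O_j$ we have $W_j=w_j+\chi_{j,j}$. On each part of $O_j$, the vector $\nabla\phi_j$ is constant and $\chi_{j,j}$ has compact support. Hence Lemma 3.1 a), with or without thinning, gives
$$\int_{O_j}\nabla\phi_j\cdot\nabla(W_j-y)\,dx=\int_{O_j}\nabla\phi_j\cdot\nabla(w_j-y)\,dx\le\sigma_j .$$
The rest of the support of $\phi_j$ lies in $U_k\setminus U_{k+2}$, where $|\nabla\phi_j|\le2$. Moreover, $|\nabla(W_j-y)|\le2\beta$ throughout $U$. Using (10), we obtain
$$\alpha_j\le\rho\Delta_k\bigl(\sigma_j+4\beta\operatorname{mes}(U_k\setminus U_{k+2})\bigr)+2\beta(\operatorname{mes}U)^{1/2}\|\omega_{j+1}-\omega_j\| .$$
Now $N_k\Delta_k=\pi/2$, and $\sum_k\operatorname{mes}(U_k\setminus U_{k+2})\le8\eta$ by (13). Summation over $j$ and (14) give $\sum\alpha_j\le C\eta$. $\square$

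## 4. Application to iterative methods for the seepage problem

Fix an arbitrary integer $s\ge1$. We call $h\in V^*$ a *$\delta$-small source in $U$* if $h=-\operatorname{div}q$, where $q$ is bounded, has compact support in $U$, and satisfies $\|q\|_{L_2}\le\delta$. When $\vartheta>0$, we require in addition that $q$ be infinitely smooth and $\|q\|_{C^s}\le\delta$. Thus $\|h\|_{V^*}\le\delta$ in all cases, and $h\in C_0^\infty(U)$ when the law has a jump.

**Lemma 4.1.** *Let $m\ge2$, let $U\subset\Omega$ be nonempty and open, let (8) hold, and let $\delta>0$. There is a Lipschitz function $\psi$ with compact support in $U$, satisfying $|\nabla\psi|\le1$ and $\|\psi\|\ge(\operatorname{mes}U)^{1/2}-\delta$, that has the following property.*

*Suppose that $\lambda(f^0)=0$ for an admissible method, and that $b=u^*(f^0)-\rho\psi$ satisfies (9). Then there is a $\delta$-small source $h$ in $U$ such that, for $f=f^0+h$,*
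$$\|u^*(f)-b\|\le\delta,\qquad\bigl|\lambda(f)-\rho(\operatorname{mes}U)^{1/2}\bigr|\le\delta. \tag{15}$$

*Proof.* We use the construction of Section 3 with $\psi=\psi_0$. The number $\eta$ will depend only on $\delta,\beta,\rho,\gamma$ and $\operatorname{mes}\Omega$, so $\psi$ is independent of the method and of $f^0$. We have $w_0=u^*(f^0)$ and $|\nabla w_0|\le\gamma+\rho<\beta$ on $U$.

*Step 1: sources that impose the constraints.* For each $i$ we define a field $q_i$ and a function $p_i$, both vanishing outside $D_i$.

If $\vartheta>0$, take $\zeta_i\in C_0^\infty(R^m)$ with $0\le\zeta_i\le\vartheta$ that is positive exactly on $D_i$, and put
$$q_i=\zeta_i\nabla\phi_i,\qquad p_i=0 .$$
The field $q_i$ is smooth because $\nabla\phi_i$ is locally constant near $\overline{D_i}$. Multiplying $\zeta_i$ by a small positive constant makes any given $C^k$ norm of $q_i$ arbitrarily small. For $0<|q|\le\vartheta$, the inclusion $q\in\partial H(z)$ is equivalent to $z=\beta q/|q|$.

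If $\vartheta=0$, put
$$p_i(x)=3\beta\operatorname{dist}(x,R^m\setminus D_i),\qquad q_i=G(\beta\nabla\phi_i+\nabla p_i)\ \text{ on }D_i .$$
Almost everywhere on $D_i$, the argument of $G$ has length between $2\beta$ and $4\beta$. It is therefore the only vector $z$ with $q_i\in\partial H(z)$. Thinning $D_i$ makes $\|q_i\|_{L_2}$ and $\|p_i\|$ arbitrarily small, while $|q_i|\le a(4\beta)$.

Put
$$Q_j=\sum_{i\le j}q_i,\qquad P_j=\sum_{i\le j}p_i,\qquad f_j=f^0-\operatorname{div}Q_j .$$
In both cases, $0\in\partial H(z)$ means $|z|\le\beta$. Hence $Q_j\in\partial H(\nabla y)$ a.e. on $U$ if and only if $y-P_j\in K_j$. Lemma 2.1 with $Z=U$ yields
$$W_j+P_j\in S(f_j)\subset K_j+P_j. \tag{16}$$

*Step 2: choice of their sizes.* We choose $q_j,p_j$ and increasing integers $n_j$ inductively, writing $y_j=u_{n_j}(f_j)-P_j$. Put $f_{-1}=f^0$ and $P_{-1}=0$. Since $\lambda(f^0)=0$, there is $n_{-1}$ with
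$$\|y_{-1}-w_0\|\le\eta,\qquad\sum_{n\ge n_{-1}}\kappa_n\le\eta .$$

Suppose that the choices with index $j-1$ have been made. By (i) and Step 1, we can take $q_j,p_j$ so small that
$$\|p_j\|+\max_{n\le n_{j-1}}\|u_n(f_j)-u_n(f_{j-1})\|\le2^{-j}\eta, \tag{17}$$
$$\|u_{n_{j-1}}(f_j)-P_j-W_j\|^2\le\|y_{j-1}-W_j\|^2+2^{-j}\eta. \tag{18}$$
We also require $\|q_j\|_{L_2}\le2^{-j-1}\delta$ and, if $\vartheta>0$, $\|q_j\|_{C^{s+j}}\le2^{-j-1}\delta$.

By (iii) and (16), $u_n(f_j)-P_j$ converges weakly to an element of $K_j$. We can thus choose $n_j>n_{j-1}$ with
$$(W_j-y_j,\,W_{j+1}-W_j)_V\le\alpha_j+2^{-j}\eta. \tag{19}$$

*Step 3: the iterates follow the sequence $W_j$.* Apply (ii) to the source $f_j$ and its solution $W_j+P_j$. Together with (18), this gives
$$\|y_j-W_j\|^2\le\|y_{j-1}-W_j\|^2+2^{-j}\eta+\sum_{n_{j-1}\le n<n_j}\kappa_n .$$
Expanding the square and using (19), we also have
$$\|y_j-W_{j+1}\|^2\le\|y_j-W_j\|^2+2\alpha_j+\|W_{j+1}-W_j\|^2+2^{1-j}\eta .$$
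Initially $\|y_{-1}-W_0\|\le C\eta$ by (11). These two inequalities and (12) imply
$$\|y_j-W_j\|^2\le C\eta\qquad\text{for all }j\ge0. \tag{20}$$

*Step 4: passage to a single source.* The fields $q_j$ are uniformly bounded and have disjoint supports in $\operatorname{supp}\psi_0$. By the bounds imposed in Step 2, $h=-\operatorname{div}\sum_jq_j$ is a $\delta$-small source in $U$, and $f_j\to f=f^0+h$ in $V^*$.

From (i) and (17) we get $\|u_{n_j}(f)-u_{n_j}(f_j)\|\le\eta$ and $\|P_j\|\le2\eta$. For $j=j_k$ we have $w_j=b+\rho\psi_k$. Therefore (11) and (20) give
$$\|u_{n_{j_k}}(f)-b-\rho\psi_k\|\le C\sqrt\eta,\qquad k=0,1,\dots \tag{21}$$
Passing to the weak limit, we obtain $\|u^*(f)-b\|\le C\sqrt\eta$. Substituting this into (21) gives
$$\bigl|\,\|u_{n_{j_k}}(f)-u^*(f)\|-\rho\|\psi_k\|\,\bigr|\le C\sqrt\eta .$$
By (11), it follows that $|\lambda(f)-\rho(\operatorname{mes}U)^{1/2}|\le C\sqrt\eta$. For sufficiently small $\eta$ we obtain (15) and the stated lower bound for $\|\psi\|$. $\square$

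The first consequence is that strong convergence is unstable under changes of the source.

**Theorem 4.1.** *Let $m\ge2$, and consider any admissible method, in particular method (4). Suppose that $u_n(f^0)$ converges strongly to $u^0$, and that $|\nabla u^0|\le\gamma_0<\beta$ a.e. on a nonempty open set $U\subset\Omega$. Then for every $\delta>0$ there is a $\delta$-small source $h$ in $U$ such that*
$$\lambda(f^0+h)\ge\tfrac12(\beta-\gamma_0)(\operatorname{mes}U)^{1/2}-\delta .$$

*Proof.* Take $0<\rho<(\beta-\gamma_0)/2$ and $\gamma=\gamma_0+\rho$. Then (8) holds, and $b=u^0-\rho\psi$ satisfies (9) whenever $|\nabla\psi|\le1$. Choose $\rho$ sufficiently close to $(\beta-\gamma_0)/2$ and apply Lemma 4.1 with $\delta/2$. $\square$

The second consequence measures how large the failure can be.

**Theorem 4.2.** *Let $m\ge2$ and $0<\delta<1$. Consider method (4) with any $\tau\in(0,2/d_0)$ and the standard regularization (5).*

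*a) For $u_0=0$ there is a $\delta$-small source $f$ in $\Omega$ such that*
$$\|u_n(f)-u^*(f)\|\ge(1-\delta)\|u_0-u^*(f)\|>0\qquad\text{for all }n .$$

*b) Let $0<\rho<\beta$ and $\varepsilon_n\le\beta-\rho$ for all $n$. Then there are $u_0\in M$ and a $\delta$-small source $f$ in $\Omega$ such that*
$$\lambda(f)\ge\rho(\operatorname{mes}\Omega)^{1/2}-\delta .$$

*Consequently, the supremum of $\lambda$ over all sources, initial guesses and summable sequences $\{\varepsilon_n\}$ equals $\beta(\operatorname{mes}\Omega)^{1/2}$.*

*Proof.* a) The functionals (5) attain their minimum at zero, so $u_n(0)=0$ for all $n$. Apply Lemma 4.1 with $U=\Omega$, $f^0=0$, $\rho=\gamma=\beta/3$ and a tolerance $\delta'$. Put $L=\rho(\operatorname{mes}\Omega)^{1/2}$. As $\delta'\to0$, the resulting sources satisfy
$$\|f\|_{V^*}\to0,\qquad\|u^*(f)\|\to L,\qquad\lambda(f)\to L .$$
Fix $N$ with $\sum_{n\ge N}\kappa_n\le\delta L^2$. For all $n\ge N$, property (ii) gives
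$$\|u_n(f)-u^*(f)\|^2\ge\lambda(f)^2-\delta L^2 .$$
The right-hand side tends to $(1-\delta)L^2>(1-\delta)^2L^2$. For each of the finitely many $n<N$, property (i) gives $u_n(f)\to0$, so $\|u_n(f)-u^*(f)\|\to L$. Thus a) holds when $\delta'$ is sufficiently small.

b) Take $\psi$ from Lemma 4.1 with $U=\Omega$ and $\gamma=0$, and put $u_0=\rho\psi$. Then $A_0u_0=0$ and $F_{1,n}(u_0)=0=\min F_{1,n}$, so $u_n(0)=u_0$ for all $n$. The lemma applies with $f^0=0$ and $b=0$.

The last assertion follows from b) and (7), on letting $\rho\to\beta$ and $\delta\to0$. $\square$

**Remark 4.1.** The proximal point method with a constant step is admissible for problem (3): its resolvents are nonexpansive and it converges weakly [14]. Theorem 4.1 with $f^0=0$ and $u_0=0$ therefore gives an example of Güler's type [11] for the prescribed functional $\int_\Omega H(\nabla v)\,dx$ plus an arbitrarily small linear term.

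**Remark 4.2.** The examples also rule out convergence that is uniform with respect to the mesh. Let $M_l\subset M$ be finite-dimensional closed convex sets containing $u_0$, with $\operatorname{dist}(v,M_l)\to0$ for every $v\in M$. Let $u_n^l$ be the iterates (4) on $M_l$, and let $u^l$ be their limit. Then, for every $N$,
$$\liminf_{l\to\infty}\|u_N^l-u^l\|^2\ge\lambda(f)^2-\sum_{n\ge N}\kappa_n .$$

Indeed, each step minimizes a continuous strongly convex functional, so by induction $u_n^l\to u_n$ strongly for fixed $n$. Suppose that the lower limit $\Lambda$ is finite, and pass to a subsequence that attains it and along which $u^l$ converges weakly to some $v$. Inequality (6) on $M_l$ gives $\|u_n-v\|^2\le\Lambda+\sum_{i\ge N}\kappa_i$ for $n\ge N$. As $n\to\infty$, the left-hand side tends to $\lambda(f)^2+\|u^*(f)-v\|^2$, which proves the claim.

**Remark 4.3.** The proofs use the Hilbert structure, and we make no assertion about the duality-operator iteration of [2] for $p\ne2$. The source in our examples depends on the parameters of the method, and we do not claim that the resulting problem has a unique solution.

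## References

[1] I. B. Badriev and O. A. Zadvornov, *Investigation of the convergence of the iterative process for equations with degenerative operators*, Differ. Uravn., **32** (1996), No. 7, pp. 898–901, in Russian.

[2] I. B. Badriev, O. A. Zadvornov, and L. N. Ismagilov, *On iterative regularization methods for variational inequalities of the second kind with pseudomonotone operators*, Comput. Methods Appl. Math., **3** (2003), No. 2, pp. 223–234.

[3] I. B. Badriev, O. A. Zadvornov, and A. M. Saddeek, *The research of convergence of iterative methods for solving of some variational inequalities of the second kind*, Differ. Uravn., **37** (2001), No. 7, in Russian.

[4] J.-B. Baillon, *Un exemple concernant le comportement asymptotique de la solution du problème $du/dt+\partial\varphi(u)\ni0$*, J. Funct. Anal., **28** (1978), pp. 369–376.

[5] H. H. Bauschke and P. L. Combettes, *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, 2nd ed., Springer, 2017.

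[6] H. H. Bauschke, E. Matoušková, and S. Reich, *Projection and proximal point methods: convergence results and counterexamples*, Nonlinear Anal., **56** (2004), pp. 715–738.

[7] H. H. Bauschke and T. T. Tung, *A family of alternating projection examples whose Cesàro means fail to converge strongly*, arXiv:2611.14829, 2026.

[8] H. H. Bauschke and T. T. Tung, *FISTA converges only weakly*, arXiv:2612.10287, 2026.

[9] B. Dacorogna and P. Marcellini, *Implicit Partial Differential Equations*, Birkhäuser, Boston, 1999.

[10] A. Genel and J. Lindenstrauss, *An example concerning fixed points*, Israel J. Math., **22** (1975), pp. 81–86.

[11] O. Güler, *On the convergence of the proximal point algorithm for convex minimization*, SIAM J. Control Optim., **29** (1991), pp. 403–419.

[12] H. S. Hundal, *An alternating projection that does not converge in norm*, Nonlinear Anal., **57** (2004), pp. 35–61.

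[13] E. J. McShane, *Extension of range of functions*, Bull. Amer. Math. Soc., **40** (1934), pp. 837–842.

[14] R. T. Rockafellar, *Monotone operators and the proximal point algorithm*, SIAM J. Control Optim., **14** (1976), pp. 877–898.

[15] A. Visintin, *Strong convergence results related to strict convexity*, Comm. Partial Differential Equations, **9** (1984), pp. 439–466.
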